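\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Imaging with polarization data without an exclusion cone for the source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Kirchhoff migration of small electromagnetic scatterers when a planar array records only the coherency matrix of the field due to one point source. Bardsley, Cassier and Guevara Vasquez proved that, after a preprocessing step, these data give the same high frequency image as data with phases, provided the source avoids an unbounded union of cones. We remove this restriction. For any source outside the imaging window for which the preprocessing is well conditioned, the two images agree asymptotically if and only if the mirror image of the source in the array plane is also outside the window. Their difference is then $O(k^{-1/2})$ in the wavenumber $k$, uniformly in the imaging point and in the positions of the scatterers, and the exponent is optimal. The estimate allows arrays with sharp edges and multiple scattering of all orders. We also give an explicit condition for the rate $O(k^{-1})$, and show that for single scattering a wide frequency band removes the condition on the mirror image.
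\end{abstract}
\maketitle

\section{Introduction}

We consider a planar array that measures the polarization of the electric field $E$ produced by a random dipole source and a few small scatterers. At each receiver the measurement is the coherency matrix
\[
 \Psi=\langle E_\parallel E_\parallel^*\rangle,\qquad E_\parallel=[E_1,E_2]^T,
\]
or equivalently the four Stokes parameters. These four real numbers cannot determine, receiver by receiver, the complex $2\times2$ response of the scatterers. Bardsley, Cassier and Guevara Vasquez \cite{BCG} introduced a preprocessing of $\Psi$ that returns this response plus an error of comparable size. Their main theorem \cite[Theorem~1]{BCG} says that the Kirchhoff image of the error is $o(1)$ as $k\to\infty$, if the source lies outside a union $\cR(\gamma)$ of double cones with tips on the array, each containing the imaging window. Here $\gamma=1$ if the terms quadratic in the scattered field are neglected, and $\gamma=3$ if they are kept along with finitely many orders of scattering. The proof assumes that the amplitudes vanish smoothly at the edge of the array.

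The cones exclude every in-line experiment, in which the source, the scatterers and a receiver are aligned. Moreover $\cR(3)$ is all of space as soon as one receiver sees one point of the window at an angle of $\arcsin(1/3)\approx19.5^\circ$ or more from the normal to the array.

We show that the cones are not needed. For the same preprocessing and the same imaging function, the error in the image is $O(k^{-1/2})$ unless the mirror image of the source in the array plane lies in the window (Theorem~\ref{thm:main}). Neither this condition nor the exponent can be improved (Theorem~\ref{thm:sharp}).

The error is a sum of oscillatory integrals over the array with phases
\begin{equation}\label{eq:phase0}
 |x-p_1|+|x-p_2|-|x-p_3|-|x-p_4|.
\end{equation}
The cones serve in \cite{BCG} to rule out stationary points. Our strategy is to allow stationary points and to limit how degenerate they can be. The key fact is that, on a line, the first four derivatives of a sum of two distance functions at one point determine both functions (Lemma~\ref{lem:jet}).

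\subsection{Related work}
The closest result is \cite[Theorem~1]{BCG}. It extends a scalar result \cite{BG}, which also needs a cone condition, and uses the electromagnetic imaging function of \cite{CG}. The measurement model, the preprocessing and the phases \eqref{eq:phase0} all come from \cite{BCG}. So does the observation that multiple scattering changes these phases only by constants.

Chen and Huang \cite{CH1,CH2} proved that reverse time migration without phases is asymptotically equivalent to migration with phases when distant sources and receivers surround the target. In Gabor's holography \cite{Gabor}, the antilinear part of our error is called the twin image. Maretzke and Hohage \cite{MH} give stability estimates for the linearized problem in the Fresnel approximation. For scalar waves at a fixed frequency, Novikov \cite{Nov} proves uniqueness with a plane reference wave. Novikov and Sivkin \cite{NS} give approximate two-point phase recovery formulas for a strong spherical reference wave and a distant plane, away from exceptional directions. They also note that uniqueness fails for a scattered wave centered at the source, which is similar to the obstruction in Theorem~\ref{thm:sharp}(a). We do not know of an earlier uniform high frequency estimate for the migration error on a bounded array that allows arbitrary stationary points of \eqref{eq:phase0}.

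Estimates for oscillatory integrals that are stable under perturbation of the phase go back to Duistermaat \cite{Dui} and, for general analytic phases in two variables, to Karpushkin \cite{Kar}. Lemma~\ref{lem:stable} is a statement of this kind, and the rescaling in its proof is their idea. We prove it directly in the form we need. To treat the edge of the array we use the stationary set estimate of Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ}. The new ingredient is the analysis of the phases \eqref{eq:phase0} in Lemmas~\ref{lem:jet} and~\ref{lem:class}.

\subsection{Contents}
Section~\ref{sec:setup} describes the data and Section~\ref{sec:method} the imaging method. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:further} treats the faster rate, multiple scattering and frequency bands. Optimality is proved in Section~\ref{sec:sharp}, and Section~\ref{sec:summary} lists some open questions. The proofs of two lemmas are in the appendices.

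\section{Problem setup}\label{sec:setup}

We identify the plane $x_3=0$ with $\real^2$. The array $\cA\subset\real^2$ is a compact semialgebraic set with nonempty interior, for example a square, a disc or a finite union of polygons. The imaging window $\cW$ is any compact subset of $\{x_3>0\}$. It contains the scatterers $z_1,\dots,z_N$. The source is at a point $x_s\notin\cW$, since the imaging function is singular at $x_s$. Its mirror image is
\[
 x_s'=\Sigma x_s,\qquad \Sigma=\diag(1,1,-1).
\]
Matrix norms are operator norms and $\mes$ is Lebesgue measure.

\subsection{The scattered field}
With $r=|x-y|$, $n=(x-y)/r$ and $\vartheta=(ikr-1)/(kr)^2$, the dyadic Green function is
\[
 G(x,y;k)=e^{ikr}\,\Gamma(x,y;k),\qquad
 \Gamma(x,y;k)=\frac{(1+\vartheta)I-(1+3\vartheta)nn^T}{4\pi r}.
\]
The matrix $\Gamma$ is a polynomial in $1/k$ with constant term $\Gamma_0(x,y)=(I-nn^T)/(4\pi r)$. The response of the scatterers at $x\in\cA$ has the form
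\begin{equation}\label{eq:Pi}
 \Pi(x;k)=\sum_{n=1}^N G(x,z_n;k)D_n(k),
 \qquad\text{and we set}\quad M(k)=\sum_{n=1}^N\|D_n(k)\|.
\end{equation}
The $3\times3$ matrix $D_n$ maps the dipole moment of the source to the moment induced at $z_n$. If the complex symmetric matrices $\alpha_n$ are the polarizability tensors, taken independent of $k$ as in \cite{BCG}, the Born approximation is
\begin{equation}\label{eq:born}
 D_n=\alpha_nG(z_n,x_s;k),
\end{equation}
and the Foldy--Lax model, which keeps all orders of scattering, is
\begin{equation}\label{eq:FL}
 D_n=\alpha_n\Big[G(z_n,x_s;k)+\sum_{m\ne n}G(z_n,z_m;k)D_m\Big].
\end{equation}
Unless we say otherwise, the $D_n(k)$ are arbitrary matrices.

\subsection{The polarization data}
Let $U_\parallel=[e_1,e_2]$ and $P_\parallel=U_\parallel U_\parallel^T$. The source moment has mean zero and covariance $U_sJU_s^T$. Here $J$ is a fixed positive definite Hermitian $2\times2$ matrix, and the columns of the real matrix $U_s$ are an orthonormal basis of $n_s^\perp$ for a unit vector $n_s$. In \cite{BCG} the vector $n_s$ points from the source to the center of the window. We allow any $n_s$. The measured coherency matrix is
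\[
 \Psi=(\wt G+\wt\Pi)J(\wt G+\wt\Pi)^*,\qquad
 \wt G=U_\parallel^TG(x,x_s;k)U_s,\quad \wt\Pi=U_\parallel^T\Pi U_s.
\]

\section{Imaging method}\label{sec:method}

\subsection{Preprocessing and migration}
Following \cite{BCG}, we define
\begin{align*}
 \mathbf p(\Psi)&=U_\parallel\big[\Psi-\wt GJ\wt G^*\big]\wt G^{-*}J^{-1}U_s^T,\\
 \cI_{KM}[\Pi](y;k)&=\int_\cA\chi(x)\,\overline{G(x,y;k)}\,\Pi(x;k)\,\overline{G(x_s,y;k)}\,dx.
\end{align*}
The weight $\chi\ge0$ is smooth on $\real^2$ and positive at some interior point of $\cA$. The choice $\chi=1$ is an array with sharp edges, and a weight supported in $\cA$ is the setting of the proof in \cite{BCG}. We want to estimate
\[
 \cE(y;k)=\cI_{KM}[\mathbf p(\Psi)](y;k)-\cI_{KM}[U_\parallel\wt\Pi U_s^T](y;k).
\]

The preprocessing inverts $\wt G$. Put $\wt\Gamma=U_\parallel^T\Gamma(x,x_s;k)U_s$, and let $\wt\Gamma_0$ be its limit as $k\to\infty$. Write $I-nn^T=VV^T$, where the columns of $V$ are an orthonormal basis of $n^\perp$. Then
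\[
 \det\big(U_\parallel^T(I-nn^T)U_s\big)=\det(U_\parallel^TV)\det(V^TU_s)=\pm(n\cdot e_3)(n\cdot n_s).
\]
Hence $\wt G^{-1}$ stays bounded on $\cA$ as $k\to\infty$ exactly when
\begin{equation}\label{eq:H}
 x_{s,3}\ne0\quad\text{and}\quad (x-x_s)\cdot n_s\ne0\ \text{ for all }x\in\cA.
\end{equation}
We assume \eqref{eq:H} throughout. It is implicit in the proof of \cite[Theorem~1]{BCG}, where the amplitudes are taken to be bounded in $k$; see also \cite[Appendix~B]{BCG}. With $n_s=e_3$ it holds for every source off the array plane. We fix $k_0\ge1$ such that $\wt\Gamma^{-1}$ is a smooth function of $(x,1/k)$ for $x$ in a neighborhood of $\cA$ and $0\le1/k\le1/k_0$. Changing $\chi$ outside $\cA$, we may assume that it has compact support in this neighborhood.

\subsection{The error as a sum of oscillatory integrals}
For a point $p$ with $p_3\ne0$, let $r_p(x)=|x-p|$. This is a smooth function on $\real^2$, and $r_p=r_q$ if and only if $q\in\{p,\Sigma p\}$. We write $r_s=r_{x_s}$. Expanding $\Psi$ gives
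\[
 \mathbf p(\Psi)-U_\parallel\wt\Pi U_s^T=U_\parallel(\wt G+\wt\Pi)J(\wt G^{-1}\wt\Pi)^*J^{-1}U_s^T.
\]
With the convention $z_0=x_s$ and $D_0=I$, it follows that
\begin{equation}\label{eq:sum}
 \cE(y;k)=e^{-ik|x_s-y|}\sum_{m=0}^N\sum_{n=1}^N\int_\cA e^{ik\psi_{mn}}C_{mn}\,dx,
 \qquad \psi_{mn}=r_s+r_{z_m}-r_{z_n}-r_y,
\end{equation}
where, omitting $k$,
\[
 C_{mn}=\chi\,\overline{\Gamma(x,y)}P_\parallel\Gamma(x,z_m)D_mU_sJ
 \big[\wt\Gamma^{-1}U_\parallel^T\Gamma(x,z_n)D_nU_s\big]^*J^{-1}U_s^T\,\overline{\Gamma(x_s,y)}.
\]
The matrices $D_n$ do not depend on $x$. So, uniformly for $k\ge k_0$ and $y,z_1,\dots,z_N\in\cW$,
\begin{equation}\label{eq:amp}
 \|\partial_1\partial_2C_{mn}\|_{L^1(\real^2)}\le C\|D_m\|\,\|D_n\|.
\end{equation}

\section{Kirchhoff imaging in the presence of stationary points}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $x_s'\notin\cW$. There is a constant $C$, depending only on $\cA$, $\chi$, $\cW$, $x_s$, $U_s$ and $J$, such that for every response \eqref{eq:Pi} with $z_1,\dots,z_N\in\cW$ and every $k\ge k_0$,
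\[
 \sup_{y\in\cW}\|\cE(y;k)\|\le C\,k^{-1/2}\,M(k)\big(1+M(k)\big).
\]
\end{theorem}

The hypothesis always holds when the source and the window are on the same side of the array. The factor $M(k)$ is bounded in all the scattering models covered by \cite[Theorem~1]{BCG}, and in others (Corollary~\ref{cor:FL}). The proof uses three lemmas.

\subsection{The stationary points of the phase}
By a \emph{distance function on a line} we mean a function $t\mapsto\sqrt{(t-\xi)^2+\eta^2}$ with $\xi\in\real$ and $\eta>0$. The restriction of $r_p$ to a line of $\real^2$ has this form. Braces around two functions or numbers denote an unordered pair, with repetition allowed.

\begin{lemma}\label{lem:jet}
Let $r_1,\dots,r_4$ be distance functions on a line. If the derivatives of orders $1,2,3,4$ of $r_1+r_2-r_3-r_4$ vanish at one point, then $\{r_1,r_2\}=\{r_3,r_4\}$.
\end{lemma}

The proof is in Appendix~\ref{app:jet}. Call a quadruple $(p_1,\dots,p_4)$ of points off the array plane \emph{nontrivial} if $\{r_{p_1},r_{p_2}\}\ne\{r_{p_3},r_{p_4}\}$. Its phase is $\psi=r_{p_1}+r_{p_2}-r_{p_3}-r_{p_4}$. Call $x_0$ an \emph{exceptional point} of a real function $f\in C^\infty(\real^2)$ if, for some unit vector $v$,
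\begin{equation}\label{eq:exc}
 \nabla f(x_0)=0,\quad \nabla^2f(x_0)=0,\quad \partial_v\nabla^2f(x_0)=0,\quad \partial_v^4f(x_0)=0.
\end{equation}

\begin{lemma}\label{lem:class}
The phase of a nontrivial quadruple has no exceptional point.
\end{lemma}

\begin{proof}
Write $r_j=r_{p_j}$ and suppose that $\psi$ satisfies \eqref{eq:exc}. After a rigid motion of the plane, $x_0=0$ and $v=e_2$. Lemma~\ref{lem:jet} applies on the line $\ell=\{x_1=0\}$. Exchanging $p_3$ and $p_4$ if necessary, we get $r_1=r_3$ and $r_2=r_4$ on $\ell$. Differences of squared distances are affine, so
\[
 r_1^2-r_3^2=2\lambda x_1,\qquad r_4^2-r_2^2=2\lambda'x_1,
\]
and $(\lambda,\lambda')\ne(0,0)$ because the quadruple is nontrivial. On $\ell$ we have $\partial_1\psi=\lambda/r_1-\lambda'/r_2$, and this is $O(x_2^3)$ by \eqref{eq:exc}. Thus the restriction of $\lambda^2r_2^2-\lambda'^2r_1^2$ to $\ell$ is $O(x_2^3)$. It is a polynomial of degree at most two, so it vanishes. The coefficient of $x_2^2$ gives $\lambda^2=\lambda'^2\ne0$, and then $r_1=r_2$ on $\ell$.

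All four functions therefore agree on $\ell$. Let $r$ be their common value at $0$ and let $\mu_j=\partial_1r_j(0)$. Then
\[
 r_j(x)^2=r_1(0,x_2)^2+2r\mu_jx_1+x_1^2,\qquad \partial_1^2r_j(0)=(1-\mu_j^2)/r.
\]
From $\partial_1\psi(0)=\partial_1^2\psi(0)=0$ we get $\mu_1+\mu_2=\mu_3+\mu_4$ and $\mu_1^2+\mu_2^2=\mu_3^2+\mu_4^2$. Hence $\{\mu_1,\mu_2\}=\{\mu_3,\mu_4\}$, and so $\{r_1,r_2\}=\{r_3,r_4\}$, a contradiction.
\end{proof}

\subsection{A uniform estimate for the oscillatory integrals}
We give $C^\infty(\real^2)$ the topology of locally uniform convergence of all derivatives. A real function $f$ is \emph{stable at} $x_0$ if there are a neighborhood $V$ of $x_0$, a neighborhood $\cN$ of $f$ and a constant $C$ such that
\begin{equation}\label{eq:stable}
 \mes\{x\in V:|g(x)-t|\le\eps\}\le C\eps^{1/2}
 \quad\text{for all }g\in\cN,\ t\in\real,\ \eps>0.
\end{equation}
If $f$ is stable at each point of a compact set, a finite cover shows that \eqref{eq:stable} holds with $V$ equal to that set.

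\begin{lemma}\label{lem:stable}
A real function $f\in C^\infty(\real^2)$ is stable at every point that is not exceptional.
\end{lemma}

The proof is in Appendix~\ref{app:stable}. To pass to oscillatory integrals we use \cite[Theorem~1.1]{BGZZ}: if $Q$ is a square and $F:Q\to\real$ is a bounded semialgebraic function, then
\begin{equation}\label{eq:BGZZ}
 \Big|\int_Qe^{iF}dx\Big|\le C\sup_{t\in\real}\mes\{x\in Q:t\le F(x)\le t+1\}.
\end{equation}
The constant depends only on $Q$ and on the complexity of $F$, that is, on the number and degrees of the polynomials that describe its graph.

\begin{proposition}\label{prop:osc}
For the phase $\psi$ of any quadruple, any $a\in C_c^2(\real^2)$ and any $k>0$,
\begin{equation}\label{eq:transfer}
 \Big|\int_\cA e^{ik\psi}a\,dx\Big|\le C_\cA\|\partial_1\partial_2a\|_{L^1}
 \sup_{t\in\real}\mes\{x\in\cA:|\psi(x)-t|\le1/k\}.
\end{equation}
The supremum is $O(k^{-1/2})$, uniformly on compact sets of nontrivial quadruples.
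\end{proposition}

\begin{proof}
Fix a square $Q\supset\cA$. For $\xi\in\real^2$ let $\cA_\xi=\cA\cap\{x_1\ge\xi_1,\ x_2\ge\xi_2\}$. Define $F=k\psi$ on $\cA_\xi$ and $F=\Lambda x_1$ on $Q\setminus\cA_\xi$. The graphs of these functions are the fibers of one semialgebraic set over the parameters $(k,\Lambda,\xi,p_1,\dots,p_4)$, so their complexity is bounded in terms of $\cA$. Apply \eqref{eq:BGZZ} and let $\Lambda\to\infty$. The set $Q\setminus\cA_\xi$ contributes $o(1)$ to the left side by the Riemann--Lebesgue lemma, and $O(1/\Lambda)$ to the right side. Therefore
\[
 \Big|\int_{\cA_\xi}e^{ik\psi}dx\Big|\le C_\cA\sup_t\mes\{x\in\cA:|\psi-t|\le1/k\}.
\]
This gives \eqref{eq:transfer}, because by Fubini's theorem
\[
 \int_\cA e^{ik\psi}a\,dx=\int_{\real^2}\partial_1\partial_2a(\xi)\int_{\cA_\xi}e^{ik\psi}dx\,d\xi.
\]
By Lemmas~\ref{lem:class} and~\ref{lem:stable}, the phase of a nontrivial quadruple satisfies \eqref{eq:stable} with $V=\cA$. The phase depends continuously on the quadruple in $C^\infty(\real^2)$, so the last claim follows from a finite cover.
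\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The phases in \eqref{eq:sum} belong to the quadruples $(x_s,p,q,y)$ with $p\in\cW\cup\{x_s\}$ and $q,y\in\cW$. These form a compact set. Since $x_s,x_s'\notin\cW$, the function $r_s$ differs from both $r_q$ and $r_y$, so every such quadruple is nontrivial. By Proposition~\ref{prop:osc} and \eqref{eq:amp}, the term $(m,n)$ of \eqref{eq:sum} has norm at most $Ck^{-1/2}\|D_m\|\,\|D_n\|$. Summing over $m$ and $n$ gives the theorem.
\end{proof}

\begin{remark}
The constant does not depend on the number of scatterers or on the distances between them. In \cite{BCG} the projected polarizability tensors are read off by multiplying the image by matrices that are bounded in $k$. So these estimates too change by $O(k^{-1/2})$ when polarization data replace data with phases, if $M(k)$ is bounded.
\end{remark}

\section{Further estimates of the imaging error}\label{sec:further}

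\subsection{A faster rate for most source positions}
Let $y_\parallel=(y_1,y_2)$. Taking extrema over $x\in\cA$ and $y\in\cW$, put
\[
 c=\max\frac{|x-y_\parallel|}{|x-y|},\qquad
 \kappa_-=\min\frac{y_3^2}{|x-y|^3},\qquad
 \kappa_+=\max\frac1{|x-y|}.
\]
With this $c$, the smallest for which each cone of $\cR(1)$ contains the window, the region of \cite{BCG} is $\cR(\gamma)=\bigcup_{x\in\cA}\{z:|x-z_\parallel|\le\gamma c|x-z|\}$. Let $\cS\subset\cR(3)$ be the set of points $z$ off the array plane such that, for some $x\in\cA$,
\begin{equation}\label{eq:S}
 \frac{|x-z_\parallel|}{|x-z|}\le3c,\qquad
 \frac1{|x-z|}\ge2\kappa_--\kappa_+,\qquad
 \frac{z_3^2}{|x-z|^3}\le2\kappa_+-\kappa_-.
\end{equation}
This set is bounded if $\kappa_+<2\kappa_-$. If the window has depth $h$ and range $L$, and $c$ and $h/L$ are small, then \eqref{eq:S} forces $|x-z|=L(1+O(h/L+c^2))$. So $\cS$ keeps only a thin shell of each cone.

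\begin{theorem}\label{thm:fast}
If $x_s\notin\cS$, the conclusion of Theorem~\ref{thm:main} holds with $k^{-1}$ in place of $k^{-1/2}$.
\end{theorem}

\begin{proof}
We have $|\nabla r_p|=|x-p_\parallel|/r_p$, and the eigenvalues of $\nabla^2r_p$ are $p_3^2/r_p^3\le1/r_p$. For $p\in\cW$ and $x\in\cA$ they lie in $[\kappa_-,\kappa_+]$. Let $x\in\cA$ be a stationary point of $\psi=r_s+r_p-r_q-r_y$, with $p\in\cW\cup\{x_s\}$ and $q,y\in\cW$. Then $|\nabla r_s(x)|\le3c$, so the second or the third inequality in \eqref{eq:S} fails for $z=x_s$. If the second fails, then $\nabla^2r_p(x)\le\kappa_+I$ also for $p=x_s$, and
\[
 \nabla^2\psi(x)\le\big(1/r_s(x)+\kappa_+-2\kappa_-\big)I<0.
\]
If the third fails, the same argument gives $\nabla^2\psi(x)>0$.

Each point of $\cA$ is thus the center of a closed disc $V$ on which either $|\partial_v\psi|\ge c_1$ for a fixed unit vector $v$, or $\pm\nabla^2\psi\ge c_1I$. Here $c_1>0$ and $V$ can be kept fixed under small changes of $(p,q,y)$. In the first case $\mes\{x\in V:|\psi-t|\le\eps\}\le C\eps$. In the second, let $x_*$ minimize $\pm\psi$ on $V$. Along each segment in $V$ that starts at $x_*$, with arc length $s$, we have $\pm\partial_s\psi\ge c_1s$. Two points $s<s'$ of the segment at which $|\psi-t|\le\eps$ therefore satisfy $s'^2-s^2\le4\eps/c_1$. Polar coordinates again give the bound $C\eps$. By compactness this bound holds on $\cA$, uniformly in $(p,q,y)$. We conclude with \eqref{eq:sum}, \eqref{eq:amp} and \eqref{eq:transfer}.
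\end{proof}

\begin{remark}
If $x_s\notin\cR(3)$ and $\chi$ is supported in $\cA$, the argument of \cite{BCG} gives decay faster than any power of $k$. Theorem~\ref{thm:sharp}(c) shows that this cannot hold for an in-line source.
\end{remark}

\subsection{Multiple scattering of all orders}
\begin{corollary}\label{cor:FL}
Fix distinct points $z_n\in\cW$ and tensors $\alpha_n$, and suppose that $x_s'\notin\cW$. Then $\sup_{y\in\cW}\|\cE(y;k)\|=O(k^{-1/2})$ as $k\to\infty$ in each of the following cases.
\begin{enumerate}
\item[(a)] The $D_n$ are given by any finite part of the Born series of \eqref{eq:FL}.
\item[(b)] The $D_n$ solve \eqref{eq:FL}, and $\max_n\|\alpha_n\|\sum_{m\ne n}(4\pi|z_n-z_m|)^{-1}<1$.
\item[(c)] The $D_n$ solve \eqref{eq:FL}, the $\alpha_n$ are arbitrary, and $k$ avoids a suitable set $B_\eta$. Here $\eta>0$ is arbitrary, and $B_\eta$ meets each interval of length one in measure at most $\eta$.
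\end{enumerate}
\end{corollary}

\begin{proof}
We only need to bound $M(k)$. Write \eqref{eq:FL} as $(I-K(k))D=b(k)$, where $K$ and $b$ are bounded for $k\ge k_0$. This settles (a). In (b), $K(k)$ is a uniform contraction for large $k$ in the norm $\max_n\|D_n\|$, because $\|G(z_n,z_m;k)\|\to(4\pi|z_n-z_m|)^{-1}$.

For (c), note that $\det(I-K(k))=\Delta(k)+O(1/k)$, where $\Delta(k)=1+\sum_jc_je^{i\lambda_jk}$ is a finite sum with all $\lambda_j>0$. The real translates of $\Delta$ belong to the family $1+\sum_jc_j\theta_je^{i\lambda_jk}$ with $|\theta_j|=1$, which is compact in $C[0,1]$. Each member is entire and tends to $1$ as $k\to i\infty$, so it has finitely many zeros in $[0,1]$. By compactness there is $\sigma>0$ such that $B_\eta=\{k:|\Delta(k)|\le2\sigma\}$ has the stated size. For large $k\notin B_\eta$ the determinant has modulus at least $\sigma$. Then \eqref{eq:FL} has a unique solution, and Cramer's rule bounds it.
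\end{proof}

\subsection{Imaging with a frequency band}
To resolve range, the images are integrated over a frequency band in \cite{BCG}. For single scattering this also removes the hypothesis on $x_s'$. The terms quadratic in $\wt\Pi$ are still included.

\begin{theorem}\label{thm:band}
Let the $D_n$ be given by \eqref{eq:born} and let $A=\sum_n\|\alpha_n\|$. Whether or not $x_s'\in\cW$, we have for all $k_1\ge k_0$ and $K>0$
\[
 \sup_{y\in\cW}\Big\|\frac1K\int_{k_1}^{k_1+K}\cE(y;k)\,dk\Big\|\le C\big(k_1^{-1/2}+K^{-1}\big)A(1+A),
\]
with $C$ depending on the same quantities as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Put $p=z_m$, $q=z_n$ and $\alpha_0=I$. The term $(m,n)$ of \eqref{eq:sum} has the form $\int_\cA e^{ik\Phi}a\,dx$, where
\[
 \Phi=r_s+r_p-r_q-r_y+|x_s-p|-|x_s-q|-|x_s-y|.
\]
The amplitude $a$ and its derivatives in $x$ and $1/k$ are $O(\|\alpha_m\|\,\|\alpha_n\|)$. Let $Z$ be the compact set of $(p,q,y)\in(\cW\cup\{x_s\})\times\cW^2$ with $\{r_s,r_p\}=\{r_q,r_y\}$. On $Z$, one of $q,y$ equals $x_s'$, and the other, say $w$, satisfies $r_w=r_p$. Then $p=w$ or $p=x_s$, and in both cases $\Phi\le-|x_s-x_s'|=-2|x_{s,3}|$.

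Hence $\Phi\le-|x_{s,3}|$ on $\cA$ for $(p,q,y)$ in an open neighborhood of $Z$. There, one integration by parts in $k$ bounds the average over the band by $CK^{-1}\|\alpha_m\|\,\|\alpha_n\|$. The complement of the neighborhood is a compact set of nontrivial quadruples, on which Proposition~\ref{prop:osc} gives $Ck_1^{-1/2}\|\alpha_m\|\,\|\alpha_n\|$. It remains to sum over $m$ and $n$.
\end{proof}

\section{Optimality of the estimates}\label{sec:sharp}

We now take a single scatterer at $z$ with tensor $\alpha$, so that \eqref{eq:born} and \eqref{eq:FL} coincide.

\begin{theorem}\label{thm:sharp}
In each of the following cases there is a real symmetric $\alpha$ such that $\limsup_{k\to\infty}k^\theta\|\cE(y;k)\|>0$.
\begin{enumerate}
\item[(a)] $\theta=0$, if $x_s'\in\cW$ and $z=y=x_s'$.
\item[(b)] $\theta=1/2$, if $x_{s,3}<0$, for suitable $z,y\ne x_s'$ arbitrarily close to $x_s'$.
\item[(c)] $\theta=1$, if $z=y\in\cW\setminus\{x_s'\}$ lies on a ray that starts at an interior point $x_0$ of $\cA$ with $\chi(x_0)>0$ and passes through $x_s$ or $x_s'$.
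\end{enumerate}
\end{theorem}

Part (a) shows that the hypothesis of Theorem~\ref{thm:main} is necessary. Part (b), with any window that contains $z$ and $y$ but not $x_s'$, shows that its exponent is optimal. When $\cS$ is bounded, part (c) applies to sources outside $\cS$, so the exponent in Theorem~\ref{thm:fast} is also optimal.

\begin{proof}
In \eqref{eq:sum} the term $m=0$ is odd in $\alpha$ and the term $m=1$ is even. So $\|\cE\|$ is at least the norm of the term $m=0$ for one of the tensors $\pm\alpha$. Up to a scalar of modulus one, that term equals $X(k)+O(1/k)$, where
\[
 X(k)=\int_\cA e^{ik\psi}B\,dx,\qquad \psi=2r_s-r_z-r_y,
\]
\[
 B=\chi\,\Gamma_0(x,y)U_\parallel\wt\Gamma_0J
 \big[\wt\Gamma_0^{-1}U_\parallel^T\Gamma_0(x,z)\alpha\Gamma_0(z,x_s)U_s\big]^*J^{-1}U_s^T\Gamma_0(x_s,y).
\]
In cases (b) and (c) the remainder is $O(k^{-3/2})$ by Proposition~\ref{prop:osc}. It is thus enough to show that $X(k)$ is not $o(k^{-\theta})$. For (b) and (c) we use, for real $\psi_0$ and $\eps>0$,
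\begin{equation}\label{eq:abel}
 L(\eps)=\eps^2\int_0^\infty ke^{-\eps k-ik\psi_0}X(k)\,dk
 =\int_\cA\frac{B\,dx}{\big(1-i(\psi-\psi_0)/\eps\big)^2}.
\end{equation}
If $X(k)=o(k^{-\theta})$ with $0\le\theta\le1$, then $L(\eps)=o(\eps^\theta)$ as $\eps\to0$.

\medskip\noindent{\bf Case (a):}
Take $\alpha=\Sigma U_sU_s^T\Sigma$. We have $\Gamma_0(x,x_s')=\Sigma\Gamma_0(x,x_s)\Sigma$, $\Sigma U_\parallel=U_\parallel$, and $\Gamma_0(x_s',x_s)=gP_\parallel$ with $g=(8\pi|x_{s,3}|)^{-1}$. So the bracket in $B$ equals $gQ$, where $Q=U_s^TP_\parallel U_s$ is symmetric and nonzero. This gives
\begin{equation}\label{eq:Bstar}
 B=\Sigma H(x)R,\quad H=\chi\,\Gamma_0(x,x_s)P_\parallel\Gamma_0(x,x_s),\quad R=g^2U_sJQJ^{-1}U_s^TP_\parallel.
\end{equation}
The constant matrix $R$ is nonzero because $J^{-1}U_s^TRU_s=g^2QJ^{-1}Q\ne0$. The matrix $H(x)$ is positive semidefinite. Where $\chi>0$, its kernel is the line spanned by $x-x_s$, since $e_3$ is not orthogonal to $x-x_s$. Distinct points $x$ give distinct lines, so $\int_\cA H\,dx$ is positive definite. As $\psi=0$, the function $X(k)$ is a nonzero constant.

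\medskip\noindent{\bf Case (b):}
Keep the same $\alpha$ and write $x_s'=(s_1,s_2,s_3)$. The boundary $\partial\cA$ has area zero. So there is a line $\ell=\{x_1=t\}$ that meets $\partial\cA$ in length zero and contains an interior point of $\cA$ where $\chi>0$. For small $\delta>0$ put
\[
 z=(s_1+\delta,s_2,h_+),\quad y=(s_1-\delta,s_2,h_-),\quad
 h_\pm=\sqrt{s_3^2+(s_1-t)^2-(s_1\pm\delta-t)^2}.
\]
Then $r_s^2-r_z^2=r_y^2-r_s^2=2\delta(x_1-t)$, and therefore
\[
 \psi=\beta(x)(x_1-t)^2,\qquad \beta=\frac{8\delta^2}{(r_s+r_z)(r_s+r_y)(r_z+r_y)}>0.
\]
Take $\psi_0=0$ in \eqref{eq:abel} and substitute $x_1=t+\eps^{1/2}u$. By dominated convergence,
\[
 \eps^{-1/2}L(\eps)\to\int_\real\frac{du}{(1-iu^2)^2}\int_{\ell\cap\cA}\beta^{-1/2}B\,dx_2.
\]
The first factor is $\frac\pi2e^{i\pi/4}$. By \eqref{eq:Bstar}, the second factor multiplied by $\delta$ tends, as $\delta\to0$, to
\[
 \Sigma\Big(\int_{\ell\cap\cA}r_s^{3/2}H\,dx_2\Big)R.
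\]
This is nonzero for the same reason as in (a). So for each small fixed $\delta$, $L(\eps)$ is not $o(\eps^{1/2})$.

\medskip\noindent{\bf Case (c):}
Now $\psi=2(r_s-r_z)$. By the triangle inequality, $x_0$ is the only point of the plane where $|\psi|$ is maximal. With $u=\nabla r_s(x_0)=\nabla r_z(x_0)$, the Hessian there is $2(1/r_s-1/r_z)(I-uu^T)$, which is definite. Thus $|\psi-\psi(x_0)|\ge c_1|x-x_0|^2$ on $\cA$ for some $c_1>0$. Take $\psi_0=\psi(x_0)$ and substitute $x=x_0+\eps^{1/2}w$. By dominated convergence, $\eps^{-1}L(\eps)$ tends to a positive multiple of
\[
 B(x_0)\int_0^\infty(1\mp i\tau)^{-2}d\tau=\pm iB(x_0).
\]
The matrix $\Gamma_0(x_0,z)U_\parallel$ is injective, and $U_s^T\Gamma_0(z,x_s)\ne0$. Hence $B(x_0)=B_1\alpha B_2$ for real symmetric $\alpha$, with nonzero matrices $B_1,B_2$ that do not depend on $\alpha$. Choose $\xi\in\real^3$ with $B_1\xi\ne0$ and $\xi^TB_2\ne0$. Then $\alpha=\xi\xi^T$ gives $B(x_0)\ne0$.
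\end{proof}

\begin{remark}
If $\cA$ is a square and $(s_1,s_2)$ is an interior point with $\chi>0$, we can take $t=s_1$ in (b). Then $h_\pm<s_3$, so the rate $k^{-1/2}$ is attained in a box-shaped window that does not contain $x_s'$.
\end{remark}

\section{Summary and future work}\label{sec:summary}

Among the sources for which the preprocessing of \cite{BCG} is well conditioned, we have found exactly those for which polarization data and data with phases give the same single frequency Kirchhoff image as $k\to\infty$. The only obstruction is a source whose mirror image lies in the window. Otherwise the optimal uniform rate is $k^{-1/2}$, and it is $k^{-1}$ outside the set $\cS$.

Several questions remain. The constant in Theorem~\ref{thm:main} comes from compactness, and it would be useful to know how it grows as $x_s'$ approaches the window. Like the analysis in \cite{BCG}, ours treats the array as a continuum, so the effect of a coarse receiver spacing is open. Finally, Lemma~\ref{lem:class} uses the flatness of the array, and we do not know the optimal exponent for curved arrays.

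\appendix

\section{Proof of Lemma~\ref{lem:jet}}\label{app:jet}

\begin{proof}
We may take the point to be $t=0$. For a distance function $r$, put $\mu=r'\in(-1,1)$ and $\kappa=r''=(1-\mu^2)/r>0$. Differentiating gives
\[
 r'''=-3\kappa^2f(\mu),\quad r''''=3\kappa^3g(\mu),\qquad
 f(\mu)=\frac\mu{1-\mu^2},\quad g(\mu)=\frac{5\mu^2-1}{(1-\mu^2)^2}.
\]
The values of $\mu$ and $\kappa$ at $0$ determine $r(0)$, and hence $r(t)^2=r(0)^2+2r(0)\mu t+t^2$.

By hypothesis the two pairs have the same mean $\bar\mu$ of $\mu$ and the same mean of $\kappa$ at $0$. Reflecting $t$, we may assume $\bar\mu\ge0$. Replacing each $r(t)$ by $\lambda r(t/\lambda)$ for a suitable $\lambda>0$, we may assume that the mean of $\kappa$ is $1$. A pair is then described by $\mu_\pm=\bar\mu\pm a$ and $\kappa_\pm=1\pm b$, and exchanging its members changes $(a,b)$ to $(-a,-b)$. On the strip $\Omega=\{|a|<1-\bar\mu,\ b\in\real\}$ define the even functions
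\[
 T=\kappa_+^2f(\mu_+)+\kappa_-^2f(\mu_-),\qquad U=\kappa_+^3g(\mu_+)+\kappa_-^3g(\mu_-).
\]
It is enough to show that $(T,U)$ determines $(a,b)\in\Omega$ up to sign.

\medskip\noindent{\bf The Jacobian:}
Put $\zeta=\kappa\mu/(1-\mu^2)$ and $\nu=\kappa^2/(1-\mu^2)\ge0$. For any quantity $h$, write $[h]=h_+-h_-$. Since $f'=(1+\mu^2)/(1-\mu^2)^2$ and $g'=(6\mu+10\mu^3)/(1-\mu^2)^3$, we find
\[
 T_a=[\nu+2\zeta^2],\quad T_b=2[\zeta],\quad U_a=[6\nu\zeta+16\zeta^3],\quad U_b=[12\zeta^2-3\nu].
\]
Hence
\[
 T_bU_a-T_aU_b=3[\nu]^2+6\big(2[\zeta][\nu\zeta]-[\nu][\zeta^2]\big)+8\big(4[\zeta][\zeta^3]-3[\zeta^2]^2\big).
\]
The two expressions in parentheses equal $(\nu_++\nu_-)[\zeta]^2$ and $[\zeta]^4$. Thus
\begin{equation}\label{eq:jac}
 T_bU_a-T_aU_b=3[\nu]^2+6(\nu_++\nu_-)[\zeta]^2+8[\zeta]^4.
\end{equation}
This is positive unless $[\nu]=[\zeta]=0$, in which case $\nabla T=0$.

\medskip\noindent{\bf The level sets of $T$:}
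We claim that there is an odd diffeomorphism $(a,b)\mapsto(X,Y)$ from $\Omega$ onto a strip $\real\times(-Y_0,Y_0)$, with $0<Y_0\le\infty$, such that
\begin{equation}\label{eq:morse}
 T=2f(\bar\mu)+X^2-Y^2.
\end{equation}
If $\bar\mu=0$, then $T=4bf(a)$, and we take $X=b+f(a)$, $Y=b-f(a)$ and $Y_0=\infty$. If $\bar\mu>0$, write $f_\pm=f(\mu_\pm)$ and
\[
 S=f_++f_-=\frac{2\bar\mu(1-\mu_+\mu_-)}{(1-\mu_+^2)(1-\mu_-^2)}>0.
\]
Completing the square in $T=S(1+b^2)+2b[f]$ gives
\[
 T=S\Big(b+\frac{[f]}S\Big)^2+\frac{4f_+f_-}S,\qquad
 \frac{4f_+f_-}S=\frac2{\bar\mu}\,\frac{\bar\mu^2-a^2}{1-\bar\mu^2+a^2}.
\]
So \eqref{eq:morse} holds with
\[
 X=\sqrt S\Big(b+\frac{[f]}S\Big),\qquad
 Y=\frac{\sqrt2\,a}{\sqrt{\bar\mu(1-\bar\mu^2)(1-\bar\mu^2+a^2)}}.
\]
Here $S$ is even in $a$, $[f]$ is odd in $a$, and $dY/da>0$. This proves the claim. In particular $\nabla T$ vanishes only at the origin.

\medskip\noindent{\bf Conclusion:}
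Put $\tau+i\sigma=(X+iY)^2$. This identifies $\Omega$ modulo sign with the region $\{\sqrt{\tau^2+\sigma^2}-\tau<2Y_0^2\}$, whose sections $\tau=\text{const}$ are intervals. In these coordinates $T=2f(\bar\mu)+\tau$, and $U$ is continuous, and smooth away from the origin. By \eqref{eq:jac}, the derivative $\partial U/\partial\sigma$ has one strict sign away from the origin. So $U$ is strictly monotone on each section, and $(T,U)$ determines $(\tau,\sigma)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

We use the one-dimensional sublevel set estimate (see e.g.\ \cite{CCW}): if $j\ge1$ and $|h^{(j)}|\ge\lambda>0$ on an interval, then on that interval
\begin{equation}\label{eq:1d}
 \mes\{|h-t|\le\eps\}\le C_j(\eps/\lambda)^{1/j}.
\end{equation}

\begin{proof}
Take $x_0=0$. The constants $c_1,C_1,C>0$ below do not depend on $g\in\cN$, $t$ or $\eps$. Since $V$ will be bounded, only $\eps\le1$ matters.

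\medskip\noindent{\bf Case 1: $\nabla f(0)\ne0$ or $\nabla^2f(0)\ne0$.}
For some unit vector $v$ and some $j\in\{1,2\}$, we have $|\partial_v^jg|\ge c_1$ on a small disc for all $g$ near $f$. Apply \eqref{eq:1d} on the lines parallel to $v$.

\medskip
From now on $\nabla f(0)=0$ and $\nabla^2f(0)=0$. Let $K=\{v:\partial_v\nabla^2f(0)=0\}$, a subspace of $\real^2$. By hypothesis $\partial_v^4f(0)\ne0$ for every nonzero $v\in K$.

\medskip\noindent{\bf Case 2: $K=\{0\}$.}
The map $x\mapsto\nabla^2f(x)$ is an immersion at $0$. So on a small closed disc $V$, and for $g$ near $f$,
\[
 2c_1|x-x'|\le\|\nabla^2g(x)-\nabla^2g(x')\|\le C_1|x-x'|.
\]
If $x_g$ minimizes $\|\nabla^2g\|$ on $V$, it follows that $\|\nabla^2g(x)\|\ge c_1|x-x_g|$ on $V$. Cover the set $\{x\in V:R\le|x-x_g|\le2R\}$ by a bounded number of discs of radius $c_1R/(2C_1)$ centered in it. On the intersection of each such disc with $V$, we have $|\partial_v^2g|\ge c_1R/2$ for a fixed unit vector $v$. By \eqref{eq:1d}, this set contributes at most $CR(\eps/R)^{1/2}$ to \eqref{eq:stable}. The sum over dyadic $R\le\operatorname{diam}V$ is at most $C\eps^{1/2}$.

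\medskip\noindent{\bf Case 3: $\dim K=1$.}
Rotate so that $K=\real e_2$. Then $\partial_1^3f(0)\ne0$, the other third derivatives vanish at $0$, and $\partial_2^4f(0)\ne0$. Choose a small closed rectangle $V=I_1\times I_2$ and a neighborhood $\cN$ such that, for $g\in\cN$, we have $c_1\le|\partial_1^3g|\le C_1$ on $V$, and $\partial_1^2g(\cdot,x_2)$ has exactly one zero $\gamma_g(x_2)\in I_1$ for each $x_2\in I_2$. By the implicit function theorem, $\gamma_g$ and
\[
 b_g(x_2)=g(\gamma_g(x_2),x_2)
\]
depend continuously on $g$ in $C^4(I_2)$. Since $\partial_1^2\partial_2f(0)=0$, we have $\gamma_f(x_2)=O(x_2^2)$. Hence $b_f(x_2)=f(0)+\partial_2^4f(0)x_2^4/24+O(x_2^5)$. After shrinking $I_2$ and $\cN$, the function $|b_g''''|$ is bounded below on $I_2$. By \eqref{eq:1d}, $\mes\{|b_g-t|\le\lambda\}\le C\lambda^{1/4}$ for all $\lambda>0$, and so
\begin{equation}\label{eq:int}
 \int_{I_2}|t-b_g(x_2)|^{-1/6}dx_2\le C.
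\end{equation}

Fix $x_2$ with $\beta=t-b_g(x_2)\ne0$, and put $h(u)=g(\gamma_g(x_2)+u,x_2)-b_g(x_2)$ for $\gamma_g(x_2)+u\in I_1$. Then $h(0)=0$ and $c_1|u|\le|h''(u)|\le C_1|u|$. In view of \eqref{eq:int}, it suffices to show that $E=\{u:|h(u)-\beta|\le\eps\}$ satisfies
\[
 \mes E\le C\eps^{1/2}|\beta|^{-1/6}.
\]
If $|\beta|\le2\eps$, this follows from \eqref{eq:1d} with $j=3$. Otherwise let $\rho=(|\beta|/(4C_1))^{1/3}$. The part of $E$ where $|u|\ge\rho$ has measure at most $C(\eps/\rho)^{1/2}$, by \eqref{eq:1d} with $j=2$. Suppose that $E$ also contains a point with $|u|<\rho$. There $|h|\ge|\beta|/2$, so $|h'|\ge|\beta|/(2\rho)$ somewhere in $\{|u|<\rho\}$. On that interval $h'$ varies by at most $C_1\rho^2=|\beta|/(4\rho)$, so $|h'|\ge|\beta|/(4\rho)$ throughout. This part of $E$ thus has measure at most $C\eps|\beta|^{-2/3}\le C\eps^{1/2}|\beta|^{-1/6}$.

\medskip\noindent{\bf Case 4: $K=\real^2$.}
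The derivatives of $f$ of orders $1,2,3$ vanish at $0$, and $\partial_v^4f(0)$ has one sign on the unit circle, say positive. Choose a closed disc $V$ centered at $0$ on which $\partial_v^4g\ge c_1$ for all unit vectors $v$ and all $g$ near $f$. If $f$ is not stable at $0$, there are $g_n\to f$, $t_n$ and $\eps_n$ such that the sets $E_n=\{x\in V:|g_n-t_n|\le\eps_n\}$ satisfy
\begin{equation}\label{eq:contra}
 \eps_n^{-1/2}\mes E_n\to\infty.
\end{equation}
Define
\[
 \rho_g(x)=\max_{j=1,2,3}\ \max_{|v|=1}|\partial_v^jg(x)|^{1/(4-j)}.
\]
Let $x_n$ minimize $\rho_{g_n}$ on $V$, and let $\rho_n$ be the minimum. On $V$ the function $\rho_f$ vanishes only at $0$, because $\partial_v^3f(sv)\ge c_1s$ for $s\ge0$. Hence $x_n\to0$ and $\rho_n\to0$.

By Taylor's formula, there is a constant $\Lambda$ such that
\[
 \partial_sg_n(x_n+sv)\ge\tfrac16c_1s^3-\tfrac12\rho_ns^2-\rho_n^2s-\rho_n^3\ge\tfrac1{12}c_1s^3
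\]
whenever $s\ge\Lambda\rho_n$ and $x_n+sv\in V$. Two points of $E_n$ on the same ray, at distances $s'>s\ge\Lambda\rho_n$ from $x_n$, therefore satisfy $(s'^2-s^2)^2\le s'^4-s^4\le96\eps_n/c_1$. In polar coordinates this gives
\begin{equation}\label{eq:outer}
 \mes\{x\in E_n:|x-x_n|\ge\Lambda\rho_n\}\le C\eps_n^{1/2}.
\end{equation}
In particular $\rho_n>0$ for large $n$, by \eqref{eq:contra}.

Put $G_n(w)=\rho_n^{-4}\big(g_n(x_n+\rho_nw)-g_n(x_n)\big)$. The derivatives of $G_n$ of order at most three are bounded at $0$. Locally uniformly, those of order four tend to those of $f$ at $0$, and those of higher order tend to zero. So a subsequence converges in $C^\infty(\real^2)$ to a quartic polynomial $P$ with $\partial_v^4P>0$ for all unit vectors $v$. By the choice of $x_n$,
\[
 \rho_{G_n}(w)=\rho_{g_n}(x_n+\rho_nw)/\rho_n\ge1
\]
for each fixed $w$ and all large $n$. Thus $\rho_P\ge1$ everywhere, and at every point $P$ falls under one of Cases 1--3. So \eqref{eq:stable} holds on $\{|w|\le\Lambda\}$ for a neighborhood of $P$. For large $n$ in the subsequence, scaling back gives
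\[
 \mes\{x\in E_n:|x-x_n|\le\Lambda\rho_n\}\le C\rho_n^2\big(\eps_n/\rho_n^4\big)^{1/2}=C\eps_n^{1/2}.
\]
Together with \eqref{eq:outer}, this contradicts \eqref{eq:contra}.
\end{proof}

\end{document}
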